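# Sharp Bounds on Learning Global Nash Equilibrium in Mixed Cooperative-Competitive Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play (SP) can miss the global Nash equilibrium (NE) of a game between two teams. Xu, Liang, Yu, Wang and Wu gave a game with $N$ agents per team in which every preference-preserving algorithm, started at random, succeeds with probability at most $\exp(-\Omega(N))$. We determine this probability. The best preference-preserving algorithm succeeds with probability $(1+o(1))e^{-1-s}N^2s^{N-1}/N!$, where $s$ is an explicit constant of the game. For multiplicative weights the answer is $(1+o(1))e^{1-s}s^N/N!$, and for softmax policy gradient it is $e$ times larger. We then extend the failure theorem to population-based training, including Policy-Space Response Oracles and Fictitious Cross-Play. The best such scheme needs $\exp(N\ln N-N\ln\ln N-N+o(N))$ random restarts. Finally, for symmetric games with a strict global NE of given margin, we determine the worst-case success probability of self-play up to a polynomial factor in $N$.

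## 1 Introduction

Self-play trains a policy against copies of itself. When the policy belongs to a team, each agent usually improves its own action while its teammates are held fixed. Training can then stop at a *local* NE, which no single agent wants to leave but a coordinated team can exploit. The goal is a *global* NE, which no team can exploit.

Xu et al. [1] exhibited this problem in a game with $N$ agents per team and two actions per agent. Their main theorem [1, Theorem 4.1] gives a sufficient condition on the initial policy for every *preference-preserving* algorithm to fail. A uniformly random policy meets the condition with probability $1-\exp(-\Omega(N))$. They also showed that a suitable fixed opponent strictly enlarges the set of good initializations. This motivates Policy-Space Response Oracles (PSRO) [2] and their own method, Fictitious Cross-Play (FXP). Their analysis leaves open how rare success really is, how much a population of opponents helps, and whether other games are worse.

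In this work, we answer these three questions. We first replace the sufficient condition of [1] with a necessary and sufficient one. We compute the best success probability over all preference-preserving algorithms up to a factor $1+o(1)$ (Theorem 4.1). It is $\exp(-N\ln N+O(N))$, far below the probability $2^{-N}$ of guessing the equilibrium. We obtain the same precision for multiplicative weights, replicator dynamics and softmax policy gradient (Theorem 4.2).

We then allow arbitrary meta-solvers, warm starts and cross-play, and find the asymptotically optimal number of restarts (Theorem 4.3). Choosing opponents well gains a factor of roughly $(\ln N/s)^N$, but it leaves the leading term $N\ln N$ of the exponent unchanged.

Finally, we consider general symmetric games with a strict global NE and any number of actions. We prove a convergence guarantee for replicator self-play, together with a game in which no preference-preserving algorithm improves on it by more than a polynomial factor (Theorem 5.1).

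## 2 Related Work

Learning between two teams is harder than learning between two players. Kalogiannis et al. [3] show that standard gradient methods can fail to reach even a local NE, and Anagnostides et al. [4] study the complexity of computing one. Team-PSRO [5], sequential PSRO [6] and Team-Fictitious Play [7] aim at equilibria that resist team deviations. Zhang and Sandholm [8] prove exponential lower bounds for the double oracle method with exact best responses. Our bound for populations has a different cause: decentralized learning does not find the best response. To our knowledge, the probability bound of [1] has not been improved before.

Another line of work measures basins of attraction. Panageas and Piliouras [9] compute them for replicator dynamics in Stag Hunt and other coordination games. Sakos et al. [10] compare them across a one-parameter family of dynamics in potential games, and our parameter $\alpha$ plays a similar role. Hirota [11] gives explicit subsets of the basin of a strict equilibrium in multiplayer games. These works do not give the large-team asymptotics studied here.

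The game of Section 4, its Q-function formula, preference preservation, and the idea of trapping a trajectory by induction on the signs of Q-value differences all come from [1]. Comparing ordered trajectories is a standard technique, used in both [1] and [11]. Cancellation by antisymmetry is familiar from replicator dynamics in two-player zero-sum games; see, for example, Biggar and Shames [12]. We apply it to teams in Section 5.

## 3 Preliminary

### 3.1 Symmetric Team Games

Two teams have $N$ agents each, and every agent has actions $\{0,\dots,m-1\}$. A team that plays the joint action $x$ against $y$ receives $U(x,y)=-U(y,x)$. We extend $U$ bilinearly to distributions. Let $|x|$ be the number of nonzero entries of $x$, and let $\mathbf 0,\mathbf 1$ be the constant joint actions.

A *policy* is a product distribution $\pi=(\pi_1,\dots,\pi_N)$. The *team exploitability* of a distribution $\nu$ is $2\max_yU(y,\nu)$. It is zero exactly when $(\nu,\nu)$ is a global NE. We write
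$$q_i=1-\pi_i(0),\qquad \|q\|=\sum_iq_i,\qquad \pi_{-i}(\mathbf 0)=\prod_{j\ne i}(1-q_j).$$
The vector $q_{-i}$ omits coordinate $i$, and inequalities between vectors are coordinatewise.

A *random initialization* draws each $\pi_i^0$ independently and uniformly from its simplex. For $m=2$ this is the distribution used in [1]. We then identify $\pi$ with $q$, so probability is volume in $(0,1)^N$.

### 3.2 Decentralized Learning and Self-play

At time $t$ the policy $\pi^t$ faces an opponent distribution $\mu^t$. Agent $i$ observes the exact Q-function
$$Q_i^t(a)=\mathbb E_{x_{-i}\sim\pi^t_{-i},\,y\sim\mu^t}\,U([a,x_{-i}],y).$$
For two actions, its *gap* is $D_i^t=D_i(\pi^t,\mu^t)=Q_i^t(0)-Q_i^t(1)$. In *self-play*, $\mu^t=\pi^t$. In *fictitious self-play*, $\mu^t$ is any mixture of $\pi^0,\dots,\pi^t$. All update rules are measurable.

**Definition 1 (Preference Preservation [1]).** An algorithm is *preference preserving* if it has the following two properties.

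- **(P1)** If $Q_i^{t'}(a)\ge Q_i^{t'}(b)$ for all $t'\le t$, then $\pi_i^{t+1}(a)\pi_i^t(b)\ge\pi_i^t(a)\pi_i^{t+1}(b)$.
- **(P2)** When only two actions are in use, the next ratio of their probabilities is a non-decreasing function of the current ratio and of the past differences of their Q-values.

We have cleared denominators in (P1) to allow zero probabilities. Summing it over $a\ne0$ with $b=0$ gives
$$Q_i^{t'}(0)\le Q_i^{t'}(a)\ \text{ for all }a\ne0,\ t'\le t\quad\Longrightarrow\quad q_i^{t+1}\ge q_i^t.\tag{1}$$
The same holds with both inequalities reversed. Our upper bounds for the whole class use only (1).

An algorithm that never moves is preference preserving, so lower bounds need one more property.

**Definition 2 (Responsiveness).** A two-action preference-preserving algorithm is *responsive* if $q_i^0\in(0,1)$ and $\inf_tD_i^t>0$ imply $q_i^t\to0$.

## 4 The Motivating Example

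The game of [1] has $m=2$ and is determined by antisymmetry and
$$U(\mathbf 0,\mathbf 1)=C,\qquad U(\mathbf 0,y)=\epsilon|y|\quad(y\ne\mathbf 1),\qquad U(x,y)=|x|-|y|\quad(x,y\ne\mathbf 0).$$
In place of the assumption $0<\epsilon\ll C\ll N$ in [1], we assume throughout this section that
$$0<\epsilon\le C\le N-2.$$
The unique global NE is $(\mathbf 0,\mathbf 0)$. In asymptotic statements, $\epsilon$ and $C$ are fixed, $N\to\infty$, and $\sim$ means that the ratio tends to $1$.

**Definition 3 (Good Initialization).** A point $q^0\in(0,1)^N$ is *good* if $q^t\to0$. The good points form the set $S_{\rm SP}$ under self-play, and the set $S_\mu$ against a fixed opponent $\mu$.

### 4.1 Self-play and Its Variants

The self-play gap of agent $i$ is $G(q_{-i})-1$ (Lemma A.1), where
$$G(z)=\Big[(1+\epsilon)(1+\|z\|)-(N\epsilon-C)\prod_jz_j\Big]\prod_j(1-z_j),\qquad z\in[0,1]^{N-1}.$$
Define two subsets of $(0,1)^N$:
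$$S^-=\{q:\min_iG(q_{-i})>1\},\qquad S^+=\{q:\max_iG(q_{-i})>1\}.$$
Let $s$ be the unique positive solution of
$$e^s=(1+\epsilon)(1+s).$$
For small $\epsilon$ we have $s=\sqrt{2\epsilon}+O(\epsilon)$.

**Theorem 4.1.**

*(a) Every preference-preserving algorithm has $S_{\rm SP}\subseteq S^+$, and every responsive one has $S_{\rm SP}\supseteq S^-$. Each inclusion is an equality, up to a null set, for some responsive algorithm. If $N\epsilon\ge C$, both inclusions also hold for fictitious self-play.*

*(b) If $N\epsilon\ge C$, then $\operatorname{vol}(S^+)\le N^2s^{N-1}/N!$. As $N\to\infty$,*
$$\operatorname{vol}(S^-)\sim e^{-1-s}\frac{s^N}{N!},\qquad \operatorname{vol}(S^+)\sim e^{-1-s}\frac{N^2s^{N-1}}{N!}.$$

All proofs are in Appendix A. Outside $S^+$ the proof gives $q^t\ge q^0$ for all $t$, so averaging the iterates does not help. For example, if $\epsilon=0.1$, $C=1.5$ and $N=20$, then $s<0.503$ and the success probability is below $4\cdot10^{-22}$.

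A better tail estimate for the condition in [1] would not give this theorem. That condition is $\max_i\pi^0_{-i}(\mathbf 0)\le1/(N+1+2C+\epsilon)$. By Lemma A.5 it is violated with probability $\sim(\ln N)^{N-1}/(N-1)!$, which exceeds $\operatorname{vol}(S^+)$ by a superexponential factor.

The best and worst responsive algorithms differ only by a factor $\sim N^2/s$. We next locate standard algorithms within this range. Self-play gaps lie in $[-1,\epsilon]$ by Lemma A.2.

**Definition 4 (Smooth Rule).** A *smooth rule of order $\alpha\ge1$* is an update $q_i^{t+1}=F(q_i^t,D_i^t)$, where $F:(0,1)\times[-1,\epsilon]\to(0,1)$ does not depend on $N$ and satisfies the following.

- $F$ is continuous, non-decreasing in $q$, and non-increasing in $D$.
- $F(q,D)-q$ has the sign of $-D$.
- For some $h>0$, $F(q,D)=q-hq^\alpha D\,(1+O(q+|D|))$ as $(q,D)\to(0,0)$.

Three standard algorithms have this form.

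- Multiplicative weights, $F=q/(q+(1-q)e^{hD})$, has order $1$ for every $h>0$.
- Replicator dynamics, $F=q-hq(1-q)D$, has order $1$ when $h\max\{1,\epsilon\}<1$.
- Softmax policy gradient adds $hq(1-q)D$ to the logit $\ln\frac{1-q}{q}$. It has order $2$ when $h\max\{1,\epsilon\}\le4$. It is monotone in $q$ because the derivative of $q(1-q)$ with respect to the logit has absolute value at most $1/4$.

**Theorem 4.2.** *Under self-play, every smooth rule of order $\alpha$ satisfies*
$$\operatorname{vol}(S_{\rm SP})\sim e^{\alpha-s}\,\frac{s^N}{N!}.$$

The leading constant depends on neither $C$ nor the step size.

### 4.2 Playing Against Fixed Opponents and Populations

**Definition 5 (Population Scheme).** A *population scheme with $K$ restarts* receives $K$ independent random initializations and stores every policy it produces. In each step it does one of two things.

- It copies a stored policy, with or without its Q-value history.
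- It updates a stored policy by a preference-preserving algorithm. The opponent may be any mixture of stored policies and pure joint actions other than $\mathbf 0$.

All choices may be adaptive, and the number of steps is unlimited. The scheme *succeeds* if, at some time, a mixture of stored policies has team exploitability less than $\epsilon$.

This includes PSRO and FXP with any meta-solver and any self-play ratio, provided that their updates are preference preserving. Put
$$W=\max\{N+C,(1+\epsilon)(N-1)\},\qquad \beta(x)=\Pr\big[\max_i\pi^0_{-i}(\mathbf 0)>1/x\big].$$

**Theorem 4.3.** *Every population scheme with $K$ restarts succeeds with probability at most $1-(1-\beta(W+2C))^K$. Some scheme reaches $\mathbf 0$ with probability at least $1-(1-\beta(W))^K$. Moreover,*
$$\beta(W)\sim\beta(W+2C)\sim\frac{(\ln W)^{N-1}}{(1+\epsilon)(N-1)!}.$$
*Hence the least $K$ for which some scheme succeeds with probability at least $1/2$ is*
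$$(1+o(1))\,\frac{(1+\epsilon)(\ln2)(N-1)!}{(\ln W)^{N-1}}=\exp\big(N\ln N-N\ln\ln N-N+o(N)\big).$$

We can also quantify the strict inclusion $S_{\rm SP}\subsetneq S_{\mathbf 1}$ of [1, Theorem 4.2].

**Corollary 4.4.** *For every responsive algorithm,*
$$\ln\frac{\operatorname{vol}(S_{\mathbf 1})}{\operatorname{vol}(S_{\rm SP})}=N\ln\ln N-N\ln s+O(\ln N).$$

The fixed opponent therefore helps by a superexponential factor. Even so, for large teams PSRO and FXP need more restarts than the game has joint actions. This is consistent with the experiment on this game in [1], which uses $N=3$.

**Remark.** The factorial rate depends on the uniform initialization, but an exponential bound holds much more generally. Suppose only that every initialization has $\mathbb E\,\pi^0_{-i}(\mathbf 0)=2^{1-N}$ for all $i$. The proof of Theorem 4.3 and Markov's inequality then bound the success probability by $KN(W+2C)2^{1-N}$. The base $2$ is optimal, since a uniformly random pure policy equals $\mathbf 0$ with probability $2^{-N}$.

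## 5 General Games

We now ask whether another game could give a stronger failure theorem. For $N,m\ge2$, let $\mathcal G_\gamma$ be the class of symmetric team games such that

1. $U(\mathbf 0,y)\ge\gamma$ for all $y\ne\mathbf 0$;
2. $U(x,y)\le|x|-|y|$ whenever $|x|>|y|$.

The first condition makes $\mathbf 0$ a strict global NE with margin $\gamma$. The second fixes the scale, and it holds automatically when $|U|\le1$. After relabeling actions and rescaling, every symmetric team game with a strict pure global NE lies in some $\mathcal G_\gamma$. The game of Section 4 lies in $\mathcal G_\epsilon$.

With $m$ actions, the replicator update is
$$\pi_i^{t+1}(a)=\pi_i^t(a)\big(1+h\,[Q_i^t(a)-U(\pi^t,\mu^t)]\big),\qquad 0<h<\frac1{2\max|U|}.$$
It is preference preserving. Define $\sigma,\sigma'>0$ and $V_n$ by
$$e^\sigma-1-\sigma=\gamma=e^{-\sigma'}-1+\sigma',\qquad V_n(r)=\frac{((m-1)!)^n\,r^{(m-1)n}}{((m-1)n)!}.$$

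**Theorem 5.1.** *Let $0<\gamma\le1/12$.*

*(a) In every game of $\mathcal G_\gamma$, replicator self-play converges geometrically to $\mathbf 0$ whenever $\|q^0\|<\sigma$. From a random initialization, it converges to $\mathbf 0$ with probability at least $V_N(\sigma)$.*

*(b) In some game of $\mathcal G_\gamma$, every preference-preserving self-play algorithm fails to converge to $\mathbf 0$ whenever $\min_i\|q^0_{-i}\|\ge\sigma$. Its success probability is at most $NV_{N-1}(\sigma)$. With $\sigma'$ in place of $\sigma$, the game can be chosen to satisfy $|U|\le1$.*

Since $NV_{N-1}(\sigma)/V_N(\sigma)\le N(eN/\sigma)^{m-1}$, the two bounds agree up to a polynomial factor for fixed $m$ and $\gamma$. Both are $\exp(-(m-1)N\ln N+O(N))$. In particular, no two-action game in this class can improve the leading exponent $N\ln N$ of Theorem 4.1.

Both $\sigma$ and $\sigma'$ equal $\sqrt{2\gamma}+O(\gamma)$. Thus $\sqrt{2\gamma}$ is, to leading order, the optimal convergence radius valid for all team sizes, even among games with $|U|\le1$. The explicit boxes of [11, Proposition 6.2], which apply to general games, guarantee only a radius of order $\gamma$ over this class.

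## 6 Conclusion

We replaced the exponential failure bound for self-play with exact factorial asymptotics, extended it to population-based training, and proved matching worst-case bounds for games with a strict global NE. In the game of [1], no choice of opponents allowed by Definition 5 removes the leading term $N\ln N$. Like the theorem of [1], our results concern exact Q-functions and independently initialized agents. They do not cover sampled feedback, persistent exploration or shared parameters.

## Appendix A: Full Proof of Theorems

### A.1 The Q-functions

For the game of Section 4, put $c=N\epsilon-C$ and $w(y)=|y|+U(\mathbf 0,y)$. Then $w\ge0$, $w(\mathbf 0)=0$ and $\max_yw(y)=W$. Let $w(\mu)=\mathbb E_{y\sim\mu}w(y)$. Square brackets around a statement denote its indicator.

**Lemma A.1** (cf. [1, Appendix A]). *Against pure opponents,*
$$D_i(\pi,y)=w(y)\pi_{-i}(\mathbf 0)-1\quad(y\ne\mathbf 0),\qquad D_i(\pi,\mathbf 0)=\epsilon-c\,\pi_{-i}(\mathbf 1).\tag{2}$$
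*Under self-play, $D_i(\pi,\pi)=G(q_{-i})-1$.*

*Proof.* For $y\ne\mathbf 0$ we have $U(x,y)=|x|-|y|+[x=\mathbf 0]w(y)$. Also $U(x,\mathbf 0)=-\epsilon|x|+c[x=\mathbf 1]$. These give (2). Averaging over $y\sim\mu$ yields
$$D_i(\pi,\mu)=w(\mu)\pi_{-i}(\mathbf 0)+\mu(\mathbf 0)\big(1+\epsilon-c\,\pi_{-i}(\mathbf 1)\big)-1.$$
For $\mu=\pi$, substitute $w(\pi)=(1+\epsilon)\|q\|-cq_i\pi_{-i}(\mathbf 1)$ and $\pi(\mathbf 0)=(1-q_i)\pi_{-i}(\mathbf 0)$. ∎

**Lemma A.2.** *$G$ is symmetric and non-increasing in each coordinate. In particular, $0\le G\le1+\epsilon$.*

*Proof.* Fix $j$. Let $\Sigma$ and $\Pi$ be the sum and product of the other $N-2\ge1$ coordinates of $z$. Then
$$-\partial_jG(z)=\big[(1+\epsilon)(2z_j+\Sigma)+c(1-2z_j)\Pi\big]\prod_{k\ne j}(1-z_k).$$
We have $\Pi\le\Sigma/(N-2)$. The assumption $\epsilon\le C\le N-2$ gives $|c|\le(1+\epsilon)(N-2)$. Hence the bracket is nonnegative. Finally, $G(\mathbf 1)=0$ and $G(\mathbf 0)=1+\epsilon$. ∎

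**Proof for Theorem 4.1(a).** Let $q^0\notin S^+$, and suppose that $q^0\le\dots\le q^t$. By Lemma A.2, all gaps up to time $t$ are nonpositive, so (1) gives $q^{t+1}\ge q^t$. By induction, $q^t\ge q^0$ for all $t$, and $q^0$ is not good.

If $q^0\in S^-$, the reversed induction shows that $q^t$ is non-increasing and $D_i^t\ge D_i^0>0$. Responsiveness gives $q^t\to0$.

For fictitious self-play, assume $c\ge0$. By (2), $D_i(\pi,\mu)$ is then non-increasing in $q$ for every fixed $\mu$. If $q^0\le\dots\le q^t$ and $t'\le t$, then
$$D_i(\pi^t,\pi^{t'})\le D_i(\pi^{t'},\pi^{t'})\le D_i(\pi^0,\pi^0).$$
These inequalities reverse for a non-increasing trajectory. Since the gap is linear in the opponent, both inductions still apply.

To attain $S^+$, use the *ratchet rule*: set $q_i$ to $0$ if $D_i>0$, and otherwise leave it unchanged. This rule satisfies (P1) and (P2) and is responsive. If $G(q^0_{-i})>1$, then $q_i^1=0$ and $q^1\le q^0$. For $j\ne i$, the vector $q^1_{-j}$ is, up to order, $q^1_{-i}$ with the entry $q_j^1$ replaced by $0$. Hence $G(q^1_{-j})\ge G(q^0_{-i})>1$, and $q^t=0$ for all $t\ge2$.

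To attain $S^-$, set $q_i$ to $0$ if $D_i>0$ and to $1$ if $D_i<0$, and leave it unchanged at a tie. This rule also satisfies (P1) and (P2) and is responsive. If $D_i^0<0$, then $q_i^1=1$. Every other agent then has gap $-1$, so $q_j^2=1$ for all $j\ne i$. As $N\ge3$, all gaps equal $-1$ from time $2$ on. Thus a good point outside $S^-$ must satisfy $G(q_{-i})=1$ for some $i$, and these points form a null set. ∎

### A.2 Volumes

In Sections A.2 and A.3 we assume $c\ge0$, which holds for all large $N$. For a vector $q$ of any length with entries in $[0,1)$, define
$$Z(q)=\ln(1+\epsilon)+\ln(1+\|q\|)+\sum_j\ln(1-q_j),\qquad M_k(q)=\sum_jq_j^k.$$
Let $\varphi(r)=\ln(1+\epsilon)+\ln(1+r)-r$. This function is strictly decreasing on $[0,\infty)$, with $\varphi(s)=0$ and $\varphi'(s)=-\kappa$, where $\kappa=s/(1+s)$.

We have $Z(z)\le\varphi(\|z\|)$ and $G(z)=e^{Z(z)}-c\prod_jz_j(1-z_j)$. Therefore
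$$G(z)=e^{Z(z)}+O(N4^{-N}),\qquad G(z)>1\ \Longrightarrow\ \|z\|<s.\tag{3}$$

Fix $\alpha\ge1$; for Theorem 4.1, take $\alpha=1$. In dimension $n$, put
$$\tau=\frac{\ln^2n}{n},\qquad\rho=n^{-1/4},\qquad v_n=\frac{s^n}{n!},\qquad\xi(q)=n\Big(\frac{\|q\|}{s}-1\Big).$$
Call $q\in(0,1)^n$ *regular* if
$$\max_jq_j\le\tau,\qquad\min_jq_j\le n^{-3/2},\qquad\big|n^{k-1}M_k(q)-\Gamma(k+1)s^k\big|\le\rho\tag{4}$$
for all $k\in\{1,2,\alpha,\alpha+1\}$.

Sets $B_n\subseteq(0,1)^n$ have *threshold* $\zeta\in\mathbb R$ if, for every $\delta>0$ and all large $n$, they contain all regular points with $\xi\le\zeta-\delta$ and no regular point with $\xi\ge\zeta+\delta$. A set $B$ is *downward closed* if $q\in B$ and $0<q'\le q$ imply $q'\in B$.

**Lemma A.3.** *Let $B_n\subseteq\{q\in(0,1)^n:\min_i\|q_{-i}\|<s\}$ be measurable and downward closed, with threshold $\zeta$. Then both $B_n$ and its set of regular points have volume $\sim e^\zeta v_n$.*

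*Proof.* Let $d\in\{n-1,n\}$. Call a point of $(0,\infty)^d$ *typical* if it satisfies (4) with the same $n$ and $\tau$, but with $\rho/2$ in place of $\rho$. We first show that, for every fixed real $b$,
$$\operatorname{vol}\{q\in(0,\infty)^d:\ \|q\|\le s(1+b/n),\ q\text{ is not typical}\}\le n^{-\omega(1)}v_n.\tag{5}$$

Let $X_1,\dots,X_d$ be independent exponential variables of mean $s/n$. On the set in (5), their joint density is at least $(n/s)^de^{-n-b}$. By Stirling's formula, the volume is at most $O(n^{3/2})\,v_n\Pr[X\text{ is not typical}]$. We have
$$\Pr[\max_jX_j>\tau]\le ne^{-(\ln^2n)/s},\qquad\Pr[\min_jX_j>n^{-3/2}]=e^{-d/(s\sqrt n)}.$$
When $\max_jX_j\le\tau$,
$$n^{k-1}M_k(X)=\frac1n\sum_{j=1}^d\min\{nX_j,\ln^2n\}^k.$$
The right side has mean $\Gamma(k+1)s^k+O(1/n)$. Hoeffding's inequality [13] says that a sum of $d$ independent variables in $[0,H]$ deviates from its mean by at least $u$ with probability at most $2e^{-2u^2/(dH^2)}$. With $H=\ln^{2k}n$ and $u=n\rho/4$, this is $n^{-\omega(1)}$. This proves (5).

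Now fix $\delta>0$. The simplex $\{q\in(0,\infty)^n:\xi(q)\le\zeta-\delta\}$ has volume $(e^{\zeta-\delta}+o(1))v_n$. Its typical points are regular and belong to $B_n$. By (5), the regular points of $B_n$ have volume at least $(e^{\zeta-\delta}-o(1))v_n$.

For the upper bound, take $q\in B_n$ and let $q_i$ be a largest coordinate. Then $\|q_{-i}\|<s$. By (5) and a union bound over $i$, the points for which $q_{-i}$ is not typical have volume $o(v_n)$.

If $q_{-i}$ is typical, obtain $\hat q$ by replacing $q_i$ with $\min\{q_i,\tau\}$. This coordinate contributes at most $(\ln^{2k}n)/n\le\rho/2$ to $n^{k-1}M_k$, so $\hat q$ is regular. It lies in $B_n$ by downward closure. Therefore
$$\|\hat q\|<s':=s\big(1+(\zeta+\delta)/n\big),$$
which means that $\|q\|<s'$ or $\|q_{-i}\|<s'-\tau$. These points have volume at most
$$\frac{(s')^n}{n!}+n\frac{(s'-\tau)^{n-1}}{(n-1)!}=\Big(e^{\zeta+\delta}+o(1)+O\big(n^2e^{-(\ln^2n)/(2s)}\big)\Big)v_n.$$
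Letting $\delta\to0$ finishes the proof. ∎

**Lemma A.4.** *Fix $\zeta\in\mathbb R$ and $\delta>0$. For all large $n$ and every regular $q$ with $|\xi(q)-\zeta|\ge\delta$, the number*
$$Z(q)+\frac{\kappa s(\zeta+1+s)}{n}$$
*has the sign of $\zeta-\xi(q)$ and absolute value at least $\kappa s\delta/(2n)$.*

*Proof.* Expanding the logarithms gives $Z(q)=\varphi(\|q\|)-M_2/2+O(\tau M_2)$. By (4), $nM_2/2=s^2+O(\rho)$ and $\|q\|=s+O(\rho)$. The mean value theorem then gives $n\varphi(\|q\|)=-(\kappa+O(\rho))s\xi$. Since $s^2=\kappa s(1+s)$,
$$nZ(q)+\kappa s(\zeta+1+s)=\kappa s(\zeta-\xi)+O\big(\rho(1+|\xi|)\big).$$
On $|\xi-\zeta|\ge\delta$, the error is uniformly $o(|\xi-\zeta|)$. ∎

**Proof for Theorem 4.1(b).** Let $A=\{z\in(0,1)^{N-1}:G(z)>1\}$. By a union bound and (3),
$$\operatorname{vol}(S^+)\le N\operatorname{vol}(A)\le Nv_{N-1}.$$
This is the stated finite bound.

The set $A$ is downward closed by Lemma A.2. By (3) and Lemma A.4, it satisfies the hypotheses of Lemma A.3 with $n=N-1$ and $\zeta=-1-s$. Thus $A$ and its set $A_{\rm reg}$ of regular points both have volume $\sim e^{-1-s}v_{N-1}$.

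The $N$ sets $\{q:q_{-i}\in A_{\rm reg},\ q_i>\tau\}$ are disjoint subsets of $S^+$. Each has volume $(1-\tau)\operatorname{vol}(A_{\rm reg})$. Hence $\operatorname{vol}(S^+)\sim Ne^{-1-s}v_{N-1}$.

For $S^-$, take $n=N$. This set is downward closed, and (3) gives the containment required by Lemma A.3. By Lemma A.2, $\min_iG(q_{-i})$ is attained by deleting a smallest coordinate. For regular $q$, this deletion changes $Z$ by $O(N^{-3/2})$. So (3) and Lemma A.4 show that $S^-$ has threshold $-1-s$. Lemma A.3 gives $\operatorname{vol}(S^-)\sim e^{-1-s}v_N$. ∎

### A.3 Smooth Rules

**Proof for Theorem 4.2.** A smooth rule satisfies (P1) and (P2). It is also responsive. Indeed, if $D_i^t\ge\eta>0$ for all $t$, then $q_i^{t+1}\le F(q_i^t,\eta)<q_i^t$. A positive limit $q_*$ would satisfy $q_*\le F(q_*,\eta)<q_*$, which is impossible.

By Lemma A.2, the self-play update preserves the coordinatewise order. So $S_{\rm SP}$ is downward closed. It is contained in $S^+$, and (3) gives the containment required by Lemma A.3. It remains to show that $S_{\rm SP}$ has threshold $\zeta=\alpha-s$, with $n=N$.

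Fix $\delta>0$ and a regular $q^0$ with $|\xi(q^0)-\zeta|\ge\delta$. All estimates below are uniform in $q^0$ and in time. Put
$$Y(q)=Z(q)+\frac{\kappa s(1+\alpha)}N,\qquad Y^t=Y(q^t).$$
By Lemma A.4, $|Y^0|\ge\kappa s\delta/(2N)$, and $Y^0$ has the sign of $\zeta-\xi(q^0)$. We will show that $q^0$ is good exactly when $Y^0>0$.

*Step 1: a large value of $|Y|$ decides the outcome.* Consider the box
$$R=\{q:|q_j-q_j^0|\le\rho q_j^0\text{ for all }j\}.$$
On $R$ we have $\max_jq_j\le2\tau$ and, for the exponents in (4),
$$M_k(q)=\Gamma(k+1)s^kN^{1-k}(1+O(\rho)).\tag{6}$$
On $R$, and also after lowering any one coordinate toward $0$,
$$\partial_jZ=\frac1{1+\|q\|}-\frac1{1-q_j}=-\kappa+O(\rho).\tag{7}$$
Consequently, for $q\in R$,
$$Z(q_{-i})=Z(q)+\kappa q_i+O(\rho\tau).\tag{8}$$
Here $0\le\kappa q_i\le2\tau$, and $Y-Z=o(\tau)$. So (3) and (8) show that $Y(q)\ge3\tau$ implies $q\in S^-$, and that $Y(q)\le-3\tau$ implies $q\notin S^+$. The rule has no memory, so Theorem 4.1(a) applies from any such point.

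*Step 2: until then, the policy stays in $R$.* Suppose that $q^t\in R$ and $|Y^t|<3\tau$. By (3) and (8),
$$D_i^t=Z(q^t)+\kappa q_i^t+O(\rho\tau)=O(\tau).$$
Definition 4 then gives
$$q_i^{t+1}-q_i^t=-h(q_i^t)^\alpha\big(Z(q^t)+\kappa q_i^t+O(\rho\tau)\big).\tag{9}$$
Since $\alpha\ge1$, this implies $|q_i^{t+1}-q_i^t|=O(\tau^\alpha)\,q_i^0$.

Let $T=\lceil N^{\alpha-1}\ln^2N\rceil$, so that $T\tau^\alpha=o(\rho)$. Let $t_*$ be the smaller of $T$ and the first time at which $|Y^t|\ge3\tau$. Summing the increments shows by induction that $q^t\in R$ for all $t\le t_*$.

*Step 3: $Y$ grows and keeps its sign.* Let $t<t_*$. Since $R$ is convex, (7) and (9) give
$$Y^{t+1}-Y^t=\kappa hM_\alpha\Big(Z+\kappa\frac{M_{\alpha+1}}{M_\alpha}+O(\rho\tau)\Big),$$
where the right side is evaluated at $q^t$. By (6), $M_{\alpha+1}/M_\alpha=(1+\alpha)s/N+O(\rho/N)$. Hence
$$Y^{t+1}-Y^t=\kappa hM_\alpha\big(Y^t+O(\rho\tau)\big).$$
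We have $\rho\tau=o(1/N)$ and $|Y^0|\ge\kappa s\delta/(2N)$. By induction and (6), $Y^t$ keeps its sign up to time $t_*$, and for a constant $c_0>0$,
$$|Y^{t+1}|\ge(1+c_0N^{1-\alpha})|Y^t|\qquad(t<t_*).$$
If $t_*=T$, this gives $|Y^T|\ge e^{\Omega(\ln^2N)}|Y^0|>3\tau$. Thus in every case $|Y^{t_*}|\ge3\tau$, and $Y^{t_*}$ has the sign of $Y^0$.

By Step 1, $q^0$ is good exactly when $Y^0>0$. So $S_{\rm SP}$ has threshold $\alpha-s$, and Lemma A.3 completes the proof. ∎

### A.4 Fixed Opponents and Populations

**Lemma A.5.** *If $x=\Theta(N)$, then*
$$\beta(x)\sim\frac Nx\cdot\frac{(\ln x)^{N-1}}{(N-1)!},\qquad\Pr[\pi^0(\mathbf 0)>1/x]\sim\frac{(\ln x)^N}{x\,N!}.$$

*Proof.* The variables $u_j=-\ln(1-q_j^0)$ are independent standard exponentials. Put $L=\ln x$. For $d\in\{N-1,N\}$,
$$\Pr[u_1+\dots+u_d<L]=e^{-L}\sum_{k\ge d}\frac{L^k}{k!}\sim\frac{L^d}{x\,d!},$$
because $L=o(N)$. This proves the second claim. A union bound over the events $E_i=\{\sum_{j\ne i}u_j<L\}$ gives the upper bound in the first.

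Given their sum, the variables $(u_j)_{j\ne i}$ are uniform on a simplex. Therefore
$$\Pr\big[\max_{j\ne i}u_j>L/\sqrt N\ \big|\ E_i\big]\le N(1-N^{-1/2})^{N-2}=o(1).$$
Independently, $u_i>L/\sqrt N$ with probability $1-o(1)$. So the events $E_i\cap\{\max_{j\ne i}u_j\le L/\sqrt N<u_i\}$ each have probability $(1-o(1))\Pr[E_i]$. They are disjoint, which gives the lower bound. ∎

**Proof for Theorem 4.3.** Put $\theta=1/(W+2C)\le1/2$. With probability $(1-\beta(W+2C))^K$, every initialization satisfies $\max_i\pi_{-i}(\mathbf 0)\le\theta$. On this event, we show by induction that every stored policy satisfies the same bound and every observed gap is nonpositive.

Copying preserves both claims. In an update, the opponent has $\mu(\mathbf 0)\le\theta$ by the induction hypothesis. By (2), $D_i(\pi,\mathbf 0)\le\max\{\epsilon,\epsilon-c\}\le C$. For $y\ne\mathbf 0$, (2) gives $D_i(\pi,y)\le W\theta-1=-2C\theta$. Hence
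$$D_i(\pi,\mu)\le-2C\theta\,(1-\mu(\mathbf 0))+C\mu(\mathbf 0)\le0.$$
By (1), the update decreases no $q_i$. This completes the induction.

Every mixture $\nu$ of stored policies therefore has $\nu(\mathbf 0)\le\theta$. Its team exploitability is at least $2U(\mathbf 0,\nu)\ge2\epsilon(1-\theta)\ge\epsilon$, so the scheme fails.

For the lower bound, choose $y\ne\mathbf 0$ with $w(y)=W$, and train each initialization against $y$ by the ratchet rule. If $W\pi^0_{-i}(\mathbf 0)>1$, then $q_i^1=0$ and $q^1\le q^0$. For every $j$,
$$\pi^1_{-j}(\mathbf 0)\ge\pi^1(\mathbf 0)=\pi^1_{-i}(\mathbf 0)\ge\pi^0_{-i}(\mathbf 0)>1/W.$$
Thus $q^2=0$. Each restart succeeds in this way independently with probability $\beta(W)$.

Finally, $N/W\to1/(1+\epsilon)$, and
$$\Big(\frac{\ln(W+2C)}{\ln W}\Big)^{N-1}=1+O(1/\ln N).$$
Lemma A.5 gives the asymptotics of $\beta$. Since $\beta\to0$, the solution of $(1-\beta)^K=1/2$ is $K\sim(\ln2)/\beta$. Stirling's formula gives the last expression in the theorem. ∎

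**Proof for Corollary 4.4.** Against $\mathbf 1$, the gap is $(N+C)\pi_{-i}(\mathbf 0)-1$, which is non-increasing in $q$. The two inductions in the proof of Theorem 4.1(a) give
$$\{\pi:(N+C)\pi(\mathbf 0)>1\}\subseteq S_{\mathbf 1}\subseteq\{\pi:(N+C)\max_i\pi_{-i}(\mathbf 0)>1\}.$$
Since $(\ln(N+C))^N\sim(\ln N)^N$, Lemma A.5 gives
$$\ln\operatorname{vol}(S_{\mathbf 1})=N\ln\ln N-\ln N!+O(\ln N).$$
Theorem 4.1 gives $\ln\operatorname{vol}(S_{\rm SP})=N\ln s-\ln N!+O(\ln N)$. Subtracting proves the claim. ∎

### A.5 General Games

**Lemma A.6.** *Let $q\ge0$ have $0<r=\|q\|\le\sqrt2-1$. Put $P=\prod_j(1-q_j)$ and $v=\sum_jq_j(1-q_j)$. Then*
$$v\,(1/P-1)\le r(e^r-1).$$

*Proof.* Let $\lambda=M_2/r^2\in[0,1]$, so that $v=r(1-\lambda r)$. Since $q_j\le r$, we have $M_k\le\lambda r^k$ for integers $k\ge2$. Thus
$$\ln\frac1P=\sum_{k\ge1}\frac{M_k}k\le(1-\lambda)r+\lambda\ln\frac1{1-r}.$$
Convexity of the exponential gives
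$$\frac1P-1\le(1-\lambda)(e^r-1)+\lambda\frac r{1-r}.$$
For $r\le\sqrt2-1$ we have $(1-r^2)(1+r/2)\ge1$, and therefore
$$\frac r{1-r}\le(1+r)\Big(r+\frac{r^2}2\Big)\le(1+r)(e^r-1).$$
So $1/P-1\le(1+\lambda r)(e^r-1)$. Multiplying by $v=r(1-\lambda r)$ proves the lemma. ∎

**Proof for Theorem 5.1.** We have $\sigma\le\sqrt{2\gamma}<\sqrt2-1$ and $\sigma'<1$. Under a random initialization, the $q_i$ are independent with density $(m-1)q^{m-2}$. The Dirichlet integral gives
$$\Pr[q_1+\dots+q_n<r]=V_n(r)\qquad(0\le r\le1).$$
The probability bounds therefore follow from the deterministic claims, with a union bound in (b).

*(a)* Let $x,y$ be independent samples from $\pi^t$. Define $r,P,v$ from $q^t$ as in Lemma A.6, and suppose that $0<r<\sigma$. (If $r=0$, the policy stays at $\mathbf 0$.) Then $|x|$ has mean $r$ and variance $v$, and $\Pr[y=\mathbf 0]=P$. Since $U(\pi^t,\pi^t)=0$,
$$\frac{\|q^{t+1}\|-\|q^t\|}h=\sum_i\sum_{a\ne0}\pi_i^t(a)Q_i^t(a)=\mathbb E\big[\,|x|\,U(x,y)\big]=\mathbb E\big[(|x|-|y|)_+\,U(x,y)\big].$$
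The last equality holds because $\min\{|x|,|y|\}\,U(x,y)$ is antisymmetric and so has mean zero.

Bound $U(x,y)$ by $|x|-|y|$ when $|x|>|y|>0$, and by $-\gamma$ when $|x|>|y|=0$. We have $\mathbb E(|x|-|y|)_+^2=v$, and the event $y=\mathbf 0$ contributes $P(v+r^2)$ to this expectation. With Lemma A.6, this gives
$$\frac{\|q^{t+1}\|-\|q^t\|}h\le v-P(v+r^2)-\gamma Pr\le-Pr\big(\gamma-(e^r-1-r)\big)<0.$$
By induction, $\|q^t\|$ never exceeds $r_0=\|q^0\|<\sigma$. Since $P\ge1-r_0$,
$$\|q^{t+1}\|\le\Big(1-h(1-r_0)\big(\gamma-(e^{r_0}-1-r_0)\big)\Big)\|q^t\|.$$
This proves geometric convergence.

*(b)* Given a function $g$ on $\{0,\dots,N\}$ with $g(0)=0$, define
$$U(x,y)=g(|x|)-g(|y|)+[x=\mathbf 0]\big(g(|y|)+\gamma\big)-[y=\mathbf 0]\big(g(|x|)+\gamma\big).$$
This payoff is antisymmetric. It equals $\gamma$ when $x=\mathbf 0\ne y$, and $g(|x|)-g(|y|)$ when $x,y\ne\mathbf 0$.

Fix $i$, and put $P=\pi_{-i}(\mathbf 0)$, $r=\|q_{-i}\|$, $g_0=\mathbb E\,g(|x_{-i}|)$ and $g_1=\mathbb E\,g(|x_{-i}|+1)$. Under self-play, every $a\ne0$ satisfies
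$$\begin{aligned}Q_i(0)-Q_i(a)&=g_0-g_1+P\big((1-q_i)g_0+q_ig_1+\gamma\big)-(1-q_i)P(g_0-g_1)\\&=g_0-g_1+P(g_1+\gamma).\end{aligned}\tag{10}$$

First take $g(k)=k$. The game lies in $\mathcal G_\gamma$, and (10) equals $P(1+r+\gamma)-1$. Since $P\le e^{-r}$, this is nonpositive for $r\ge\sigma$.

Next take $g(k)=-[k=1]$. The game has $|U|\le1$ and lies in $\mathcal G_\gamma$. Here $g_1=-P$. If $P=0$, then (10) equals $g_0\le0$. Otherwise put $u=\sum_{j\ne i}q_j/(1-q_j)\ge r$. Then $g_0=-uP$ and $P\ge e^{-u}$, so (10) equals
$$P(\gamma+1-u-P)\le P\big(\gamma-(e^{-u}-1+u)\big).$$
This is nonpositive for $r\ge\sigma'$.

In each game, the stated condition on $\min_i\|q_{-i}\|$ makes (10) nonpositive for all $i$ and $a\ne0$. The condition is preserved when $q$ increases. Induction with (1) gives $q^t\ge q^0\ne0$ for all $t$, so the policy does not converge to $\mathbf 0$. ∎
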